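\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Smoothness and Growth Thresholds for Semi-Global Output Consensus with Mismatched Uncertainties and Measurement Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semi-global practical output consensus of unknown heterogeneous lower-triangular agents of order $n$, with unit input gains, on a fixed directed graph rooted at the leader. Suppose that the leader's output and the measurement noises have H\"older order $\sigma\in(0,n]$, and that the uncertainty in the $j$-th equation has order $\sigma-j$ whenever $j<\sigma$. A linear protocol with a large gain $r$, driven by one relative output per follower, makes the consensus error $O(r^{-\sigma})$ after a prescribed time, provided that the $j$-th uncertainty grows in each state of index $l>\sigma+1$ with an exponent below $(j-\sigma)/(l-1-\sigma)$. If one exponent is above this value, then no output feedback protocol attains arbitrary accuracy, even from rest and with an arbitrarily small noise or disturbance. At equality the problem is unsolvable for large noise bounds when $\sigma$ is not an integer; equality at integer $\sigma$ is left open. It follows that, without growth restrictions, the problem is solvable if and only if $\sigma\geq n-1$. This is two orders less than the smoothness assumed in the active disturbance rejection theorem of Li, Wu, Deng and Zhao.
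\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{eader-follower} consensus asks a group of agents to reproduce the output of a leader from local information. The problem is hardest when the agents are unknown, their states are not measured, and the uncertainties enter equations that do not contain the input. Active disturbance rejection control (ADRC) \cite{han} deals with such mismatched uncertainties by differentiating the output until the input appears. The unknown terms are thereby collected in one total disturbance, which an extended state observer (ESO) estimates. This route has been followed for single systems \cite{guowu,zhaoguo,chen} and for multi-agent systems (MASs) \cite{ran,source}.

Our starting point is the theorem of Li, Wu, Deng and Zhao \cite{source}. For lower-triangular agents of order $n$ on a directed graph, it gives semi-global practical output consensus, with a state bound independent of the observer gain. The nonlinearities may grow arbitrarily, but they must be smooth. The noises need $n+1$ bounded derivatives, the disturbances need $n$, and the nonlinearity of the $j$-th equation must be of class $C^{n+1-j}$. In addition, the followers exchange observer states, and all of them know the leader's input.

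Other methods need less smoothness, but more measurements or slower growth. When the states of the triangular chain are measured, bounded mismatched disturbances can be attenuated to any level \cite{bech,messineo}. When only relative outputs are measured, low-and-high gain linear protocols synchronize networks without exchange of controller states \cite{grip}, and they attenuate disturbances for globally Lipschitz triangular agents, even on switching graphs \cite{zhang}. For a single system, the recent derivative-free funnel controller of Schaa and Berger \cite{schaa} tracks Lipschitz references at any relative degree, but its nonlinear term must be bounded whenever the output is bounded. The output feedback design of Trakas and Bechlioulis \cite{trakas} allows general nonlinearities and input constraints, for systems in normal form with an $n$ times differentiable reference.

For noise-free stabilization, the role of growth is classical. Mazenc, Praly and Dayawansa \cite{mpd} showed that growth in the last state with an exponent above $n/(n-1)$ can prevent global stabilization by output feedback. The obstruction disappears for semi-global stabilization of smooth uniformly observable systems \cite{teel}, and linear output feedback suffices under certain superlinear growth bounds \cite{qian}. To our knowledge, it has not been determined how much smoothness semi-global output feedback tracking requires, or how much growth can be tolerated with less. This is so even for a single agent.

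This paper answers these two questions, apart from one borderline case. Smoothness is measured by an index $\sigma\in(0,n]$, on a scale where the noises and uncertainties of \cite{source} have index $n+1$. The graph is fixed and rooted at the leader. The contributions are as follows.

a) We prove semi-global practical output consensus for every $\sigma$, provided that the $j$-th uncertainty grows in the $l$-th state, for $l>\sigma+1$, with an exponent below $(j-\sigma)/(l-1-\sigma)$. This condition is empty for $\sigma\geq n-1$. The protocol is linear and uses one relative output per follower. It needs neither the leader's input nor the neighbors' controller states. The error is $O(r^{-\sigma})$ after a prescribed time, where $r$ is the gain.

b) We prove that none of these exponents can be exceeded by any output feedback protocol, even a centralized or discontinuous one. Hence $n-1$ is the exact smoothness threshold for unrestricted growth. Our bounds on the states and inputs also have the best possible order in terms of the accuracy. The only case we do not decide is that of an exponent equal to its threshold when $\sigma$ is an integer.

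Section \ref{Se2} formulates the problem. Section \ref{Se3} gives the protocols and the main results with their proofs. Section \ref{Se4} works out two examples, and Section \ref{Se5} concludes.

\section{Problem formulation and preliminaries}\label{Se2}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb I_m$ for the identity matrix, $1_m$ for the vector of ones, and $\otimes$ for the Kronecker product. We set $s_+=\max\{s,0\}$ and
\[
\Omega^j_\rho=\{x\in\mathbb R^j:\|x\|\leq\rho\}\times[0,\infty).
\]
For $s>0$, write $s=k+\vartheta$ with an integer $k\geq0$ and $\vartheta\in(0,1]$. For a function $f$ on a convex domain $\Omega$, the norm $\|f\|_{s,\Omega}$ is the maximum of the suprema of the moduli of its derivatives of orders $0,\dots,k$ and the $\vartheta$-H\"older constants of its derivatives of order $k$. Thus, for an integer $s$, a finite norm means that $f\in W^{s,\infty}$. For measurable $f$ we put $\|f\|_{0,\Omega}=\sup_\Omega|f|$. The domain is omitted when it is $[0,\infty)$. We use the standard inequalities
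\begin{equation}\label{holder}
\|f\|_{s',\Omega}\leq C\|f\|_{s,\Omega}\quad(s'\leq s),\qquad
\|fg\|_{s,\Omega}\leq C\|f\|_{s,\Omega}\|g\|_{s,\Omega}.
\end{equation}

The leader has label $0$ and the followers have labels $1,\dots,m$. The directed graph $\mathcal G$ has constant weights $a_{ij}\geq0$, where $a_{ij}>0$ means that agent $i$ senses agent $j$, and $a_{ii}=a_{0j}=0$. The follower block $L_1\in\mathbb R^{m\times m}$ of its Laplacian has diagonal entries $\sum_{j=0}^ma_{ij}$ and off-diagonal entries $-a_{ij}$.

\begin{assumption}\label{a1}
Every follower can be reached from the leader by a directed path in $\mathcal G$.
\end{assumption}

\begin{lemma}[see \cite{renbeard}]\label{le1}
Under Assumption \ref{a1}, all eigenvalues of $L_1$ have positive real parts.
\end{lemma}

The $i$-th follower has state $x_i=(x_{i1},\dots,x_{in})^\top$ and dynamics
\begin{equation}\label{sys}
\begin{cases}
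\dot x_{ij}=x_{i,j+1}+h_{ij}(x_{i1},\dots,x_{ij},t),& j=1,\dots,n,\\
y_i=x_{i1}+w_i(t),
\end{cases}
\end{equation}
where $x_{i,n+1}\triangleq u_i$ is the input and $w_i$ is the measurement noise. The unknown functions $h_{ij}$ are continuous in the states and measurable in $t$. Their dependence on $t$ carries the disturbances, so \eqref{sys} includes the functions $h_{ij}(x_{i1},\dots,x_{ij},d_i(t))$ of \cite{source}. Solutions are understood in the sense of Carath\'eodory and need not be unique.

The leader produces an output $y_0(t)$, for which no model is assumed. Follower $i$ has access only to
\begin{equation}\label{meas}
e_i=\sum_{j=0}^ma_{ij}(y_i-y_j)+v_i(t),\qquad\text{that is,}\qquad e=L_1(y-y_01_m)+v.
\end{equation}
Here $v_i$ is an additional measurable noise, which is small but may be arbitrarily irregular. It is absent in \cite{source}. As in that paper, the aim is to make $y_i-y_0$ arbitrarily small.

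\section{Consensus protocols design and the main results}\label{Se3}

Fix a smoothness index $\sigma\in(0,n]$, and set
\[
\nu=\lceil\sigma\rceil-1\in\{0,\dots,n-1\},\qquad\theta=\sigma-\nu\in(0,1],\qquad\ell=\lfloor\sigma\rfloor+1 .
\]
Let $\alpha>0$, and let $\gamma:[0,\infty)\to(0,\infty)$ be nondecreasing.

\begin{assumption}\label{a2}
For all $i$ we have $\|x_i(0)\|\leq\alpha$, $\|y_0\|_\sigma\leq\alpha$, $\|w_i\|_\sigma\leq\alpha$, and
\[
\|h_{ij}\|_{\sigma-j,\Omega^j_\rho}\leq\gamma(\rho),\qquad 1\leq j\leq\nu,\quad\rho>0 .
\]
\end{assumption}

The remaining uncertainties need no derivatives. They are subject only to a bound with positive exponents $p=(p_{jl})$, indexed by $\sigma+1<l\leq j\leq n$.

\begin{assumption}\label{a3}
For all $i$ and $\nu<j\leq n$,
\[
|h_{ij}(x_1,\dots,x_j,t)|\leq\gamma\big(\|(x_1,\dots,x_{\min\{j,\ell\}})\|\big)\Big(1+\sum_{l=\ell+1}^j|x_l|^{p_{jl}}\Big).
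\]
\end{assumption}

We denote by $\mathcal U(\sigma,p,\alpha,\gamma)$ the class of data $(h,w,y_0,x(0))$ satisfying Assumptions \ref{a2} and \ref{a3}. The exponents are called \emph{subcritical} if
\begin{equation}\label{sub}
p_{jl}<p^*_{jl}\triangleq\frac{j-\sigma}{l-1-\sigma}\qquad\text{whenever }\sigma+1<l\leq j\leq n .
\end{equation}

\begin{remark}\label{re1}
Growth in the first $\ell$ states is unrestricted. Since $p^*_{jl}>1$, linear growth in the other states is always allowed. If $\sigma\geq n-1$, then $\ell\geq n$ and there are no exponents. Assumption \ref{a3} then says only that $h_{ij}$ is bounded on bounded sets, uniformly in $t$.
\end{remark}

We carry out the state transformation of \cite{guowu,source} only as far as the smoothness permits.

\begin{lemma}\label{le2}
Under Assumption \ref{a2}, there are functions $\phi_{ik}$ such that every solution of \eqref{sys} satisfies
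\begin{equation}\label{trans}
y_i^{(k)}=x_{i,k+1}+\phi_{ik}(x_{i1},\dots,x_{ik},t),\qquad k=0,\dots,\nu .
\end{equation}
Moreover, $\|\phi_{ik}\|_{\sigma-k,\Omega^k_\rho}$ is bounded in terms of $\sigma,\alpha,\gamma$ and $\rho$.
\end{lemma}

\begin{proof}
Set $\phi_{i0}=w_i$ and, for $1\leq k\leq\nu$,
\[
\phi_{ik}=h_{ik}+\frac{\partial\phi_{i,k-1}}{\partial t}+\sum_{j=1}^{k-1}\frac{\partial\phi_{i,k-1}}{\partial x_j}\,(x_{j+1}+h_{ij}).
\]
By induction, $\phi_{i,k-1}$ has order $\sigma-k+1>1$. It is therefore continuously differentiable, with derivatives of order $\sigma-k$. The norm bound follows from \eqref{holder}, and \eqref{trans} follows from the chain rule.
\end{proof}

For $\sigma<n$, the total disturbance $y_i^{(n)}-u_i$ need not exist as a function, so we do not try to estimate it. Let $A\in\mathbb R^{n\times n}$ have ones on the superdiagonal and zeros elsewhere, and let $B=(0,\dots,0,1)^\top$ and $E=(1,0,\dots,0)$. Choose $\mu>0$ such that $\mu\leq2\,\mathrm{Re}\,\lambda$ for all eigenvalues $\lambda$ of $L_1$. Let $P$ be the positive definite solution of
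\begin{equation}\label{ric}
A^\top P+PA-\mu PBB^\top P=-\mathbb I_n,
\end{equation}
and put $K=B^\top P=(K_1,\dots,K_n)$. For $\kappa>0$, let $F$ be the companion matrix of $(s+\kappa)^n$ that differs from $A$ only in its last row. The next lemma is of a known type \cite{seo,grip}; we include its short proof.

\begin{lemma}\label{le3}
Under Assumption \ref{a1}, the matrix
\[
U=\begin{bmatrix}\mathbb I_m\otimes A&-\mathbb I_m\otimes BK\\ \kappa^nL_1\otimes BE&\mathbb I_m\otimes F\end{bmatrix}
\]
is Hurwitz for all sufficiently large $\kappa$.
\end{lemma}

\begin{proof}
Put $K(s)=\sum_{k=1}^nK_ks^{k-1}$. Triangularizing $L_1$ shows that the eigenvalues of $U$ are the roots of
\[
\pi_\lambda(s)=s^n(s+\kappa)^n+\lambda\kappa^nK(s),
\]
where $\lambda$ ranges over the eigenvalues of $L_1$. By \eqref{ric},
\[
(A-\lambda BK)^*P+P(A-\lambda BK)\leq-\mathbb I_n,
\]
so $s^n+\lambda K(s)$ is a Hurwitz polynomial. As $\kappa\to\infty$, we have $\kappa^{-n}\pi_\lambda(s)\to s^n+\lambda K(s)$ and $\kappa^{-2n}\pi_\lambda(\kappa s)\to s^n(s+1)^n$ locally uniformly. By Rouch\'e's theorem, $n$ roots of $\pi_\lambda$ tend to those of $s^n+\lambda K(s)$, and the other $n$ are asymptotic to $-\kappa$.
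\end{proof}

Fix such a $\kappa$, a settling time $T>0$, a number $\beta\geq0$, and a smooth function $\chi$ that equals $1$ on $[0,T/2]$ and $0$ on $[T,\infty)$. The tuning gain is a locally Lipschitz function $r$ with
\begin{equation}\label{gain}
r(0)=r_0\geq1,\qquad 0\leq\dot r\leq\beta r .
\end{equation}
Constant gains are included.

Each follower first waits until $t_*=\nu/r_0$. It computes the polynomial $\Pi_i$ of degree at most $\nu$ with
\[
\Pi_i(k/r_0)=e_i(k/r_0),\qquad k=0,\dots,\nu,
\]
and forms the transient profile $\xi_i=\chi\Pi_i$. The consensus protocols are $u_i=0$ on $[0,t_*]$ and
\begin{equation}\label{con}
\begin{cases}
\dot q_i=r\big(Fq_i+\kappa^nB(e_i-\xi_i)\big),\qquad q_i(t_*)=0,\\
u_i=-r^nKq_i,
\end{cases}\qquad t\geq t_* .
\end{equation}
The map from $e_i$ to $u_i$ is linear and causal, and $u_i$ is continuous. The use of a transient profile goes back to Han \cite{han}, and the $q_i$-system is a linear tracking differentiator in the spirit of \cite{guohanxi}. Fitting the profile to the first samples prevents peaking, so no saturation is needed.

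Our necessity result concerns all output feedback protocols, which we describe as follows.

\begin{definition}\label{def1}
Let $v=0$. A \emph{protocol} is a set of records $(u,y,y_0)$ on intervals $[0,t_1)$, $t_1\leq\infty$, with $u$ locally integrable, that is closed under restriction to shorter intervals. A \emph{closed-loop solution} is a solution of \eqref{sys} whose record belongs to this set. The protocol \emph{achieves accuracy $\varepsilon$} on a class of data if the following hold for every member of the class:
\begin{itemize}
\item no closed-loop solution is unbounded on a bounded interval;
\item closed-loop solutions on $[0,\infty)$ exist, and all of them satisfy $\limsup_{t\to\infty}|y_i(t)-y_0(t)|\leq\varepsilon$ for all $i$.
\end{itemize}
Practical output consensus is \emph{solvable for $(\sigma,p)$} if, for all $\alpha$, $\gamma$ and $\varepsilon>0$, some protocol achieves accuracy $\varepsilon$ on $\mathcal U(\sigma,p,\alpha,\gamma)$.
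\end{definition}

\begin{remark}
Every deterministic causal controller that reads only the outputs defines a protocol, namely the set of records it can generate. The controller may be centralized, adaptive, discontinuous, sampled or infinite-dimensional.
\end{remark}

\begin{theorem}\label{th1}
Suppose that Assumptions \ref{a1}--\ref{a3} and condition \eqref{sub} hold. There are constants $r^*$ and $\Lambda$, depending only on $n,\mathcal G,\sigma,p,\alpha,\gamma$ and the design data $\mu,\kappa,T,\chi,\beta$, with the following property. Let $r$ satisfy \eqref{gain} with $r_0\geq r^*$, and let $|v_i(t)|\leq\alpha r(t)^{-\sigma}$ for all $i$ and $t$. Then the MASs \eqref{sys}--\eqref{meas} under the protocols \eqref{con} have a solution, every maximal solution is defined on $[0,\infty)$, and for $i=1,\dots,m$,
\begin{align}
|y_i(t)-y_0(t)|&\leq\Lambda r(t)^{-\sigma},&&t\geq T,\label{res1}\\
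|x_{ij}(t)|&\leq\Lambda r(t)^{(j-1-\sigma)_+},&&t\geq0,\quad j=1,\dots,n+1.\label{res2}
\end{align}
In particular, the states are bounded independently of $r$ if $\sigma\geq n-1$, and so are the inputs if $\sigma=n$.
\end{theorem}

The proof replaces a H\"older signal by a filtered copy that can be differentiated. This splitting is the classical one of approximation theory. We need it for a varying gain.

\begin{lemma}\label{le4}
Let $r$ satisfy \eqref{gain} with $r_0\geq\beta$, and let $\psi$ be $\theta$-H\"older on $[t_*,t_1]$ with constant $H$. If $\dot{\bar\psi}=r(\psi-\bar\psi)$ and $\bar\psi(t_*)=\psi(t_*)$, then on $[t_*,t_1]$,
\[
|\bar\psi|\leq\sup|\psi|,\qquad|\psi-\bar\psi|\leq5Hr^{-\theta}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and put $\varsigma(s)=\int_s^tr$ and $\varsigma_*=\varsigma(t_*)$. Then
\[
\bar\psi(t)=e^{-\varsigma_*}\psi(t_*)+\int_{t_*}^tr(s)e^{-\varsigma(s)}\psi(s)\,ds
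\]
is an average of values of $\psi$, which gives the first bound. We have $r(t)\leq r(s)+\beta\varsigma(s)\leq r(s)(1+\varsigma(s))$ and $r(s)(t-s)\leq\varsigma(s)$. Hence $r(t)^\theta|\psi(t)-\psi(s)|\leq H(1+\varsigma(s))^2$, and
\[
r(t)^\theta|\psi(t)-\bar\psi(t)|\leq He^{-\varsigma_*}(1+\varsigma_*)^2+H\int_0^{\varsigma_*}e^{-\varsigma}(1+\varsigma)^2d\varsigma
\leq H\int_0^\infty e^{-\varsigma}(1+\varsigma)^2d\varsigma=5H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Local solutions exist by Carath\'eodory's theorem. Fix a maximal one. The constants $C,C_0,C_1,C_2$ depend only on the quantities listed in the theorem. In particular, they depend neither on $r$ nor on the number $R$ of Step 3. We take $r_0\geq\max\{\beta,\nu,2\nu/T\}$, so that
\[
t_*\leq\min\{1,T/2\},\qquad r_0\leq r(t_*)\leq e^\nu r_0 .
\]
The proof has four steps.

\textbf{Step 1: The profile is bounded and matches the consensus error at time $t_*$.}

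On $[0,t_*]$ the inputs vanish, so $\|\dot x_i\|\leq C$ as long as $\|x_i\|\leq\alpha+1$. For large $r_0$, the solution therefore exists and satisfies both bounds on all of $[0,t_*]$. By Lemma \ref{le2}, the derivatives of $y_i-y_0$ up to order $\nu$ are bounded by $C$ there, and the $\nu$-th one is $\theta$-H\"older with constant $C$. Let $Q_i$ be the Taylor polynomial of degree $\nu$ of $y_i-y_0$ at $t_*$. Its coefficients are bounded by $C$, and
\[
|y_i-y_0-Q_i|\leq Cr_0^{-\sigma}\qquad\text{on }[0,t_*].
\]
Set $\bar\Pi=L_1^{-1}\Pi$ and $\bar\xi=L_1^{-1}\xi=\chi\bar\Pi$. By \eqref{meas}, $\bar\Pi_i$ interpolates $y_i-y_0+(L_1^{-1}v)_i$ at the nodes $k/r_0$. Thus the polynomial $\bar\Pi_i-Q_i$ is bounded by $Cr_0^{-\sigma}$ at these $\nu+1$ nodes. Lagrange's formula in the variable $r_0t$ gives
\[
|(\bar\Pi_i-Q_i)^{(k)}(t_*)|\leq Cr_0^{k-\sigma}\leq C,\qquad k=0,\dots,\nu .
\]
Define $g_i=y_i-y_0-\bar\xi_i$. Since $\chi=1$ on $[0,T/2]$, we obtain
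\begin{equation}\label{init}
\|\bar\xi_i\|_\sigma\leq C,\qquad|g_i^{(k)}(t_*)|\leq Cr_0^{k-\sigma}\quad(0\leq k\leq\nu),\qquad e-\xi=L_1g+v .
\end{equation}

\textbf{Step 2: In scaled coordinates, the closed loop is a perturbed Hurwitz system.}

For $t\geq t_*$, let
\[
\psi_i(t)=\phi_{i\nu}(x_{i1}(t),\dots,x_{i\nu}(t),t)-y_0^{(\nu)}(t)-\bar\xi_i^{(\nu)}(t),
\]
so that $g_i^{(\nu)}=x_{i,\nu+1}+\psi_i$. Let $\bar\psi_i$ be its filtered copy as in Lemma \ref{le4}, and put $\tilde\psi_i=\psi_i-\bar\psi_i$. These signals are used only in the analysis. Define
\[
z_{ik}=\begin{cases}
g_i^{(k-1)},&1\leq k\leq\nu,\\
x_{i,\nu+1}+\bar\psi_i=g_i^{(\nu)}-\tilde\psi_i,&k=\nu+1,\\
x_{ik},&\nu+2\leq k\leq n+1,
\end{cases}
\]
and scale by $\zeta_{ik}=r^{\sigma+1-k}z_{ik}$ and $\eta_i=r^\sigma q_i$. Then $\zeta_{i,n+1}=-K\eta_i$. For $0\leq k\leq n$, put
\[
f_{ik}=\begin{cases}
0,&k<\nu,\\
r^\theta\tilde\psi_i,&k=\nu,\\
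r^\theta\tilde\psi_i+r^{\theta-1}h_{i,\nu+1},&k=\nu+1,\\
r^{\sigma-k}h_{ik},&k\geq\nu+2 .
\end{cases}
\]
Using $\dot{\bar\psi}_i=r\tilde\psi_i$, we find
\begin{equation}\label{scaled}
\begin{aligned}
r^\sigma g_i&=\zeta_{i1}+f_{i0},\\
\dot\zeta_{ik}&=r(\zeta_{i,k+1}+f_{ik})+(\sigma+1-k)\frac{\dot r}{r}\zeta_{ik},\qquad k=1,\dots,n,\\
\dot\eta_i&=r\big(F\eta_i+\kappa^nB\,r^\sigma(L_1g+v)_i\big)+\sigma\frac{\dot r}{r}\eta_i .
\end{aligned}
\end{equation}
Let $Z\in\mathbb R^{2nm}$ list first the vectors $(\zeta_{i1},\dots,\zeta_{in})^\top$ and then the vectors $\eta_i$. Since $r^\sigma|v_i|\leq\alpha$, system \eqref{scaled} takes the form
\begin{equation}\label{compact}
\dot Z=r(UZ+\Xi)+\frac{\dot r}{r}\,\mathcal DZ,\qquad\|\Xi\|\leq C\big(1+\max_{i,k}|f_{ik}|\big),
\end{equation}
where $\mathcal D$ is a constant diagonal matrix with $\|\mathcal D\|\leq n$.

At time $t_*$ we have $\tilde\psi_i=0$ and $\eta_i=0$. The components $\zeta_{ik}(t_*)$ with $k\leq\nu+1$ are bounded by \eqref{init}. Those with $k\geq\nu+2$ are bounded because $\sigma+1-k\leq0$. Hence $\|Z(t_*)\|\leq C_0$.

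\textbf{Step 3: There is a constant $C_1$ with the following property. For every $R\geq1$ there is $r_1(R)$ such that, if $r_0\geq r_1(R)$ and $\|Z\|\leq R$ on $[t_*,t_1]$, then $\|\Xi\|\leq C_1$ on $[t_*,t_1]$.}

The point is that $C_1$ does not depend on $R$. Require $r_0^\theta\geq R$. Then
\[
|z_{ik}|\leq Rr^{k-1-\sigma}\leq Rr^{-\theta}\leq1,\qquad k\leq\nu+1 .
\]
By \eqref{init}, $|y_i^{(k)}|\leq C$ for $0\leq k<\nu$. Applying \eqref{trans} successively for these $k$ bounds $x_{i1},\dots,x_{i\nu}$ by $C$. Hence $|\psi_i|\leq C$, and also $|\bar\psi_i|\leq C$, because $\bar\psi_i$ is an average of $\psi_i$. Since $x_{i,\nu+1}=z_{i,\nu+1}-\bar\psi_i$, we get
\begin{equation}\label{low}
|x_{ik}|\leq C,\qquad k=1,\dots,\nu+1 .
\end{equation}
By \eqref{sys}, the states $x_{i1},\dots,x_{i\nu}$ are therefore Lipschitz on $[t_*,t_1]$ with constant $C$. Lemma \ref{le2} and \eqref{init} show that $\psi_i$ is $\theta$-H\"older there with constant $C$, and Lemma \ref{le4} gives $r^\theta|\tilde\psi_i|\leq C$. Since $\nu+1\leq\ell$, Assumption \ref{a3} and \eqref{low} give $|h_{i,\nu+1}|\leq C$. Thus
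\begin{equation}\label{flow}
|f_{ik}|\leq C,\qquad k\leq\nu+1 .
\end{equation}

Now let $k\geq\nu+2$. For $\nu+2\leq l\leq n$ we have $|x_{il}|\leq Rr^{l-1-\sigma}$. Such an index satisfies $l\leq\ell$ only if $l=\sigma+1$, and then $|x_{il}|\leq R$. Assumption \ref{a3} yields
\[
|f_{ik}|\leq\gamma(C+R)\Big(r^{\sigma-k}+\sum_{l=\ell+1}^kR^{p_{kl}}\,r^{p_{kl}(l-1-\sigma)-(k-\sigma)}\Big).
\]
By \eqref{sub}, every power of $r$ on the right is negative. So $|f_{ik}|\leq1$ once $r_0$ is large enough in terms of $R$. Together with \eqref{compact} and \eqref{flow}, this proves the claim.

\textbf{Step 4: The scaled state stays bounded, and \eqref{res1}--\eqref{res2} follow.}

By Lemma \ref{le3}, there is a positive definite $S$ with $U^\top S+SU=-\mathbb I_{2nm}$. Set
\[
V=Z^\top SZ,\qquad C_2=\max\{C_0,4\|S\|C_1\},\qquad R=1+C_2\sqrt{\lambda_{\max}(S)/\lambda_{\min}(S)} .
\]
Choose $r^*\geq\max\{r_1(R),4n\beta\|S\|\}$ large enough for Step 1. On any interval $[t_*,t_1]$ where $\|Z\|\leq R$, Step 3 gives, almost everywhere,
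\[
\dot V\leq-r\|Z\|^2+2n\beta\|S\|\|Z\|^2+2r\|S\|C_1\|Z\|\leq-\frac r2\|Z\|\big(\|Z\|-C_2\big).
\]
Thus $V$ decreases whenever $V>\lambda_{\max}(S)C_2^2$, and $V(t_*)$ does not exceed this level. Hence $\|Z\|\leq R-1$ on $[t_*,t_1]$. By continuity, $\|Z\|$ never reaches $R$.

The bound \eqref{res2} now follows from Step 1 for $t\leq t_*$. For $t\geq t_*$, it follows from \eqref{low} when $j\leq\nu+1$, and from $x_{ij}=r^{j-1-\sigma}\zeta_{ij}$ when $j\geq\nu+2$. So $x$ and $q$ are bounded on bounded intervals, and the solution is global. Finally, \eqref{scaled} and \eqref{flow} give $|g_i|\leq(R+C)r^{-\sigma}$. Since $g_i=y_i-y_0$ for $t\geq T$, this is \eqref{res1}.
\end{proof}

\begin{remark}\label{re3}
The hypotheses of \cite{source} imply Assumptions \ref{a1}--\ref{a3} with $\sigma=n$ and $v=0$. With a constant gain, Theorem \ref{th1} then gives both conclusions of that paper, practical consensus and a gain-independent state bound, and the inputs are also bounded independently of the gain. It adds the rate $r^{-n}$ and a prescribed settling time. With the unbounded gain $r=r_0e^{\beta t}$, $\beta>0$, the errors tend to zero like $e^{-n\beta t}$, while the states and inputs stay bounded.

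For $n\geq2$, both conclusions of \cite{source} already hold with $\sigma=n-1$. The noises then need only lie in $W^{n-1,\infty}$, the functions $h_{ij}$ with $j\leq n-2$ need order $n-1-j$, and $h_{i,n-1}$ and $h_{in}$ need no derivatives.
\end{remark}

\begin{remark}
Theorem \ref{th1} also covers small noises with no regularity. Let $w_i=0$ and $|v_i|\leq\bar v$, where $0<\bar v\leq\alpha(r^*)^{-\sigma}$. The constant gain $r=(\alpha/\bar v)^{1/\sigma}$ gives $|x_{i1}-y_0|\leq\Lambda\bar v/\alpha$ for $t\geq T$. The error of the true outputs is thus linear in the noise amplitude.
\end{remark}

We now show that Theorem \ref{th1} is sharp. Fix an integer $k$ with $0\leq k\leq\sigma$. By \emph{test data} we mean the following. We take $x(0)=0$, $y_0=0$ and $v=0$. One signal $d$ with $\|d\|_{\sigma-k}\leq\alpha$ acts on follower $1$, as the noise $w_1=d$ if $k=0$, and as the mismatched disturbance $h_{1k}=d(t)$ if $k\geq1$. All other noises and uncertainties vanish unless specified. Write $\langle s\rangle=(1+s^2)^{1/2}$, and let $b(t)=e^{-1/t}$ for $t>0$ and $b(t)=0$ for $t\leq0$.

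\begin{theorem}\label{th2}
Let $\alpha>0$, and let $k,l$ be integers with $0\leq k\leq\sigma$ and $\sigma+1<l\leq n+1$.

(i) There is $c>0$ such that, for each $\varepsilon\in(0,\alpha/16]$, some test data have the following property. Whatever the input, every solution with $\limsup_{t\to\infty}|y_1(t)|\leq\varepsilon$ satisfies
\[
\operatorname*{ess\,sup}_{t\geq0}|x_{1l}(t)|\geq c\,\varepsilon^{-(l-1-\sigma)/\sigma}.
\]

(ii) Let $l\leq j\leq n$, and let $p>p^*_{jl}$ be a real number. Add to the test data the smooth uncertainty
\begin{equation}\label{bad}
h_{1j}=\langle x_{1l}\rangle^{p-1}x_{1l}+b(t-t_0)\langle x_{1l}\rangle^p,\qquad t_0\in[0,\infty],
\end{equation}
where $t_0=\infty$ means that the last term is absent. There is $\varepsilon_0>0$ such that no protocol achieves accuracy $\varepsilon_0$ on the class obtained by varying $d$ and $t_0$.

(iii) If $\sigma$ is not an integer, the conclusion of (ii) also holds for $p=p^*_{jl}$, provided that $\alpha$ exceeds a constant depending only on $\sigma,j,l$.
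\end{theorem}

The idea of an escape that cannot be seen from the output is due to \cite{mpd}. Here the accuracy requirement itself forces the large states that start the escape, and the escape is hidden by a signal of controlled H\"older norm.

\begin{proof}
We drop the index of follower $1$ and put $N=l-1>\sigma$. In Steps 1--4, the positive constants $c',C,C_3$ depend only on $\sigma,j,l,p$.

\textbf{Step 1: Accuracy forces $x_l$ to be large on short intervals.}

For $\varepsilon\leq\alpha/16$, set
\[
\omega=\Big(\frac{\alpha}{16\varepsilon}\Big)^{1/\sigma}\geq1,\qquad\tau=\frac\pi\omega,\qquad D(t)=4\varepsilon\cos\omega t,\qquad d=D^{(k)} .
\]
The amplitude of $D$ is $\alpha\omega^{-\sigma}/4$, so $\|d\|_{\sigma-k}\leq\alpha/2$. The first $N$ equations of \eqref{sys} give $(y-D)^{(N)}=x_l$, with or without \eqref{bad}.

Suppose that $\limsup|y|\leq\varepsilon$, and choose a finite $t_0$ with $|y|\leq2\varepsilon$ on $[t_0,\infty)$. Let $t_1\geq t_0$ be an integer multiple of $\tau$. At the points $t_1,t_1+\tau,\dots,t_1+N\tau$, the values of $y-D$ alternate in sign and have modulus at least $2\varepsilon$. Taking the $N$-th finite difference gives
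\[
2^{N+1}\varepsilon\leq\Big|\int_{[0,\tau]^N}x_l(t_1+s_1+\dots+s_N)\,ds\Big|\leq\tau^{N-1}\int_{t_1}^{t_1+N\tau}|x_l|\,dt .
\]
Consequently,
\begin{equation}\label{large}
\frac1{N\tau}\int_{t_1}^{t_1+N\tau}|x_l|\,dt\geq c'\alpha\,\omega^{N-\sigma}.
\end{equation}
This proves (i).

For (ii) and (iii), suppose that a protocol achieves accuracy $\varepsilon$. Apply it to the above $d$ and the uncertainty $h_j=G(x_l)$, where $G(s)=\langle s\rangle^{p-1}s$. Fix a closed-loop solution $x$ on $[0,\infty)$, and choose $t_0$ as above. We construct a second member of the class that produces the same record and escapes in finite time.

\textbf{Step 2: A perturbation started at $t_0$ escapes within a short time.}

Set
\[
J=j-N\geq1,\qquad a=\frac J{p-1},\qquad\varrho=N-\sigma-a .
\]
Since $p^*_{jl}-1=J/(N-\sigma)$, we have $\varrho>0$ in case (ii). In case (iii), $\varrho=0$ and $\theta<1$. Let $\Delta$ be the maximal solution, on $[t_0,t_e)$, of
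\begin{equation}\label{delta}
\Delta^{(J)}=G(x_l+\Delta_+)-G(x_l)+b(t-t_0)\langle x_l+\Delta_+\rangle^p
\end{equation}
with zero initial data. The right side is nonnegative. Hence $\Delta,\dots,\Delta^{(J-1)}$ are nonnegative and nondecreasing, and $\Delta_+=\Delta$.

Because $G'(s)\geq|s|^{p-1}$, we have $G(s+\Delta)-G(s)\geq c_p\Delta^p$ with $c_p=2^{1-p}/p$. Using also $\Delta^p+|x_l+\Delta|^p\geq2^{1-p}|x_l|^p$ and $b\leq1$, we obtain
\begin{equation}\label{two}
\Delta^{(J)}\geq c_p\Delta^p,\qquad\Delta^{(J)}\geq2^{1-p}c_p\,b(t-t_0)|x_l|^p .
\end{equation}
If $\Delta(t)\geq Y>0$, the first inequality gives $\Delta(t+s)\geq Y+c_pY^ps^J/J!$ as long as $t+s<t_e$. So, unless the solution has ceased to exist, $\Delta$ reaches $2Y$ within the time $(J!/c_p)^{1/J}Y^{-1/a}$. The times of successive doublings form a convergent geometric series. Therefore
\begin{equation}\label{rate}
t_e-t\leq C\Delta(t)^{-1/a}\qquad\text{whenever }\Delta(t)>0 .
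\end{equation}

Fix $s_0\in(0,1]$. Let $t_1$ be a multiple of $\tau$ in $[t_0+s_0,t_0+s_0+\tau]$, and let $t_2=t_1+(N+1)\tau$. Suppose that $t_2<t_e$. The second inequality in \eqref{two}, Jensen's inequality and \eqref{large} give
\[
\Delta^{(J-1)}\geq c'b(s_0)\,\tau\,(\alpha\omega^{N-\sigma})^p\qquad\text{on }[t_2-\tau,t_2].
\]
Integrating $J-1$ times and using $p(N-\sigma)-J\geq N-\sigma$, we get
\[
\Delta(t_2)\geq c'b(s_0)\alpha^p\omega^{N-\sigma}.
\]
By \eqref{rate}, whether or not $t_2<t_e$,
\[
t_e-t_0\leq s_0+(N+2)\frac\pi\omega+C\big(b(s_0)\alpha^p\omega^{N-\sigma}\big)^{-1/a}.
\]
Hence there is $\omega_0(s_0,\alpha)\geq1$, independent of the protocol, such that
\begin{equation}\label{life}
t_e-t_0\leq2s_0\qquad\text{if }\omega\geq\omega_0(s_0,\alpha).
\end{equation}
Moreover, $\Delta$ is unbounded on $[t_0,t_e)$. Otherwise the right side of \eqref{delta} would be bounded there, and the solution could be continued.

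\textbf{Step 3: The effect of the escape on the output has a controlled H\"older norm.}

Assume $\omega\geq\omega_0(s_0,\alpha)$. Let $\delta$ vanish on $[0,t_0]$ and equal the $N$-fold integral of $\Delta$ from $t_0$ on $[t_0,t_e)$. We claim that
\begin{equation}\label{claim}
0\leq\delta^{(\nu+1)}(t)\leq Cs_0^\varrho\,(t_e-t)^{\theta-1},\qquad t_0\leq t<t_e .
\end{equation}
Put $M=N-\nu-1\geq0$, so that $M-a=\varrho+\theta-1$. By \eqref{rate}, $\Delta(t)\leq C(t_e-t)^{-a}$. If $M=0$, this and \eqref{life} give \eqref{claim}. If $M\geq1$, then
\[
\delta^{(\nu+1)}(t)=\int_{t_0}^t\frac{(t-s)^{M-1}}{(M-1)!}\Delta(s)\,ds\leq C\int_{t_0}^t(t_e-s)^{\varrho+\theta-2}\,ds .
\]
For $\varrho>0$, the last integral is at most $(t_e-t)^{\theta-1}(2s_0)^\varrho/\varrho$. For $\varrho=0$ and $\theta<1$, it is at most $(t_e-t)^{\theta-1}/(1-\theta)$. This proves \eqref{claim}.

Integrating \eqref{claim} shows that $\delta^{(\nu)}$ is $\theta$-H\"older on $[0,t_e)$ with constant $Cs_0^\varrho$. By \eqref{life}, the functions $\delta,\dots,\delta^{(\nu)}$ are bounded by $Cs_0^\varrho$, and they have limits at $t_e$. Continue $\delta$ beyond $t_e$ by its Taylor polynomial of degree $\nu$ at $t_e$, multiplied by a fixed smooth cutoff in $t-t_e$ that equals $1$ near $0$. Then
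\[
\|\delta\|_\sigma\leq C_3s_0^\varrho .
\]
In case (ii), choose $s_0$ with $C_3s_0^\varrho\leq\alpha/2$. In case (iii), take $s_0=1$ and require $\alpha\geq2C_3$. In both cases, take $\varepsilon=\varepsilon_0\triangleq\alpha\,\omega_0(s_0,\alpha)^{-\sigma}/16$. This number does not depend on the protocol.

\textbf{Step 4: The protocol cannot detect the escape.}

Consider the test data with the uncertainty \eqref{bad} for the chosen $t_0$ and with the signal
\[
\hat d=d-\delta^{(k)} .
\]
If $k=\sigma$, we set $\delta^{(k)}(t_e)=0$. By Step 3, $\|\hat d\|_{\sigma-k}\leq\alpha$, so these data belong to the class. On $[0,t_e)$, define
\[
\hat x_s=x_s+\delta^{(s-1)}\quad(k<s\leq j),\qquad\hat x_s=x_s\quad\text{for all other }s,
\]
and leave all inputs and all other followers unchanged.

Then $\hat x(0)=0$, and $\hat x$ solves \eqref{sys} for the new data. Indeed, if $k\geq1$, the $k$-th equation holds because $\hat x_{k+1}+\hat d=x_{k+1}+d$. The $j$-th equation holds by \eqref{delta}, because $\hat x_l=x_l+\Delta$ and $\delta^{(j)}=\Delta^{(J)}$. The other equations are pure integrators.

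The output is also unchanged. For $k\geq1$ we have $\hat x_1=x_1$, and for $k=0$ we have $\hat x_1+\hat d=x_1+d$. So $\hat x$ has the same record as $x$ on $[0,t_e)$, and it is a closed-loop solution. But $\hat x_l=x_l+\Delta$ is unbounded on $[0,t_e)$, which contradicts Definition \ref{def1}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{a1} hold, and let $\sigma\in(0,n]$.

(i) If $\sigma$ is not an integer, practical output consensus is solvable for $(\sigma,p)$ if and only if \eqref{sub} holds.

(ii) If $\sigma$ is an integer, it is solvable when \eqref{sub} holds, and unsolvable when $p_{jl}>p^*_{jl}$ for some pair $(j,l)$.

(iii) Replace Assumption \ref{a3} by the bound $|h_{ij}|\leq\gamma(\|(x_1,\dots,x_j)\|)$ for $j>\nu$, which does not restrict growth. Then practical output consensus is solvable if and only if $\sigma\geq n-1$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{th1} with a large constant gain, and from Remark \ref{re1} in case (iii). The uncertainty \eqref{bad} is bounded by $2^p(1+|x_{1l}|^p)$. So the class in Theorem \ref{th2}, with exponent $p_{jl}$, lies in $\mathcal U(\sigma,p,\alpha,\gamma)$ for the constant $\gamma=\max\{\alpha,2^{p_{jl}}\}$. This gives necessity in (i) and (ii). If $\sigma<n-1$, Theorem \ref{th2}(ii) with $j=l=n$ and any exponent above $p^*_{nn}$ gives necessity in (iii).
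\end{proof}

\begin{remark}
Since $k$ is arbitrary in Theorem \ref{th2}, the threshold is sharp in each channel separately. For unrestricted growth, solvability fails if the noise alone has order below $n-1$. It also fails if, with exact measurements, an additive disturbance in one equation $k\leq n-2$ has order below $n-1-k$. This contrasts with state feedback \cite{bech,messineo}. Finally, for a constant gain and $\varepsilon=\Lambda r^{-\sigma}$, Theorem \ref{th2}(i) shows that every positive power of $r$ in \eqref{res2} is optimal.
\end{remark}

\section{Illustrative examples}\label{Se4}

The examples are analytical; no simulations are reported.

\emph{Second-order agents.} Let $n=2$ and $\sigma=1$. The functions $h_{i1}$ and $h_{i2}$ may be any continuous functions of the states and of bounded measurable disturbances. For instance, the uncertainty $h_{i1}=0.15e^{x_{i1}}+0.2\cos^3x_{i1}+d_i^2$ of \cite{source} may be driven by a disturbance $d_i$ with jumps, while $w_i$ and $y_0$ are triangular waves. Such signals violate the hypotheses of \cite{source}.

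Let $\mathcal G$ be a directed tree with unit weights, so that all eigenvalues of $L_1$ equal $1$. For $\mu=1$, equation \eqref{ric} gives $K=(1,\sqrt3)$. The polynomial in Lemma \ref{le3} is
\[
s^4+2\kappa s^3+\kappa^2s^2+\sqrt3\kappa^2s+\kappa^2,
\]
which is Hurwitz exactly when $2\sqrt3\kappa>7$. Take $\kappa=3$. Since $\nu=0$, there is no waiting time, and the protocols are
\[
\dot q_{i1}=rq_{i2},\qquad
\dot q_{i2}=r\big(9(e_i-\chi(t)e_i(0)-q_{i1})-6q_{i2}\big),\qquad
u_i=-r^2(q_{i1}+\sqrt3q_{i2}),
\]
with $q_i(0)=0$. For large $r$, the errors are at most $\Lambda/r$ after time $T$, the state components are bounded by $\Lambda$, and the inputs are bounded by $\Lambda r$.

\emph{Third-order agents.} Consider
\[
\dot x_{i1}=x_{i2}+d_i(t),\qquad\dot x_{i2}=x_{i3},\qquad\dot x_{i3}=u_i+h_{i3}(x_{i3},t),\qquad y_i=x_{i1},
\]
where $|h_{i3}|\leq2^p(1+|x_{i3}|^p)$, $\|d_i\|_s\leq\alpha$ and $\|y_0\|_{1+s}\leq\alpha$ for some $s\in[0,1]$. Here $\sigma=1+s$, and for $s<1$ the threshold is $p^*_{33}=(2-s)/(1-s)$. Theorem \ref{th1} and Theorem \ref{th2} with $k=1$ give the following.
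\begin{center}
\begin{tabular}{l|c|c}
Disturbance & Solvable & Unsolvable\\ \hline
bounded measurable ($s=0$) & $p<2$ & $p>2$\\
H\"older of order $s=1/2$ & $p<3$ & $p>3$, and $p=3$ for large $\alpha$\\
Lipschitz ($s=1$) & every $p$ & never
\end{tabular}
\end{center}

\section{Concluding remarks}\label{Se5}

For lower-triangular agents on a fixed graph rooted at the leader, the smoothness index $\sigma$ determines the admissible growth through the exponents $(j-\sigma)/(l-1-\sigma)$. Below them, a linear protocol driven by relative outputs achieves semi-global practical consensus, with states and inputs of optimal order. Above them, no output feedback protocol does. For unrestricted growth, the exact requirement is $\sigma\geq n-1$.

The protocols need bounds on the spectrum of $L_1$ and a common starting time, and the least admissible gain depends on the size of the uncertainties. The case $p_{jl}=p^*_{jl}$ with integer $\sigma$ remains open here, because the estimate in Step 3 of the proof of Theorem \ref{th2} then diverges logarithmically.

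\end{document}
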